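# Sharp Limits of Step-Size Extrapolation for the Gaussian Approximation of Averaged SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged stochastic gradient descent (SGD) with step sizes of order $k^{-\gamma}$ has a normalized bias of order $n^{1/2-\gamma}$. This bias limits the worst-case rate in the Polyak–Juditsky central limit theorem to $n^{-1/4}$. Sheshukova et al. (2026) left open whether Richardson–Romberg extrapolation can remove it. We determine how much extrapolation can gain. If the gradient has smoothness $s\in[2,4)$, two chains attain the rate $n^{-(s-1)/(s+2)}$ in convex distance. Conversely, no stable rule, linear or nonlinear, does better using the averages of any number of chains with proportional step sizes. Under the original assumption of a Lipschitz Hessian, where $s=2$, all these schemes are therefore limited to $n^{-1/4}$. For smoother objectives the rate approaches $n^{-1/2}$. We also give an objective on which the bound $n^{1/2-\gamma}$ for the multiplier bootstrap is attained.

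## 1 INTRODUCTION

Let $f:\mathbb R^d\to\mathbb R$ be smooth and strongly convex, with minimizer $\theta^\star$. Given i.i.d. data $\xi_k$ and unbiased gradient estimates $F(\theta,\xi)$, SGD and its Polyak–Ruppert average are
$$
\theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},\xi_k),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k. \tag{1}
$$
The limit law of $\sqrt n(\bar\theta_n-\theta^\star)$ is $\mathcal N(0,\Sigma_\infty)$ (Polyak and Juditsky, 1992). Here $\Sigma_\infty=G^{-1}\Sigma_\xi G^{-1}$, $G=\nabla^2f(\theta^\star)$ and $\Sigma_\xi=\operatorname{Cov}F(\theta^\star,\xi)$.

We measure the approximation error by the convex distance $\mathsf d_{\mathsf C}$, the largest difference between the probabilities that two laws assign to a convex set. For $\alpha_k=c_0(k+k_0)^{-\gamma}$, Sheshukova et al. (2026, Theorem 4) prove
$$
\mathsf d_{\mathsf C}\big(\sqrt n(\bar\theta_n-\theta^\star),\mathcal N(0,\Sigma_\infty)\big)\le C\big(n^{1/2-\gamma}+n^{\gamma-1}\big). \tag{2}
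$$
The first term is a bias and the second is an excess variance. Belomestny et al. (2026) show that both occur for one analytic objective. Extra smoothness alone therefore cannot improve the optimized rate $n^{-1/4}$.

For constant step sizes, the usual remedy is Richardson–Romberg (RR) extrapolation. One runs a second chain $\theta'_k$ with steps $2\alpha_k$ on the same data and reports
$$
\bar\theta_n^{\rm RR}=2\bar\theta_n-\bar\theta_n'. \tag{3}
$$
We study two questions, the first of which comes from Remark 5 of Sheshukova et al. (2026).

(i) Does (3) remove the term $n^{1/2-\gamma}$ when the step sizes diminish?

(ii) Can one do better with more chains, other step-size ratios, or a nonlinear rule for combining them?

Our contributions are the following.

- We prove a lower bound of order $n^{-(s-1)/(s+2)}$ for all stable extrapolation schemes when the gradient has smoothness $s$. The schedule, the number of chains and the rule may all depend on $n$. Under the assumptions behind (2), no such scheme improves on $n^{-1/4}$.
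- We show that (3) attains this bound for every $s\in[2,4)$. The analysis also removes the fluctuation term $n^{-\gamma/2}$ of the earlier bounds, which would limit the rate to $n^{-1/3}$ even without bias.
- We construct one objective on which both (3) and the multiplier bootstrap have error at least of order $n^{1/2-\gamma}$, for every $\gamma\in(1/2,1)$. The bootstrap theorem of Sheshukova et al. (2026) is thus sharp up to its logarithm.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Positive constants $c,C$ do not depend on $n$ and may change between lines. The imaginary unit is $\mathrm i$. We abbreviate Sheshukova et al. (2026) as [S].

**Literature review.** Berry–Esseen bounds for averaged SGD in convex distance go back to Shao and Zhang (2022). For linear stochastic approximation, where the nonlinear bias is absent, Butyrin et al. (2026) reach the rate $n^{-1/2}$. The closest lower bound is that of Belomestny et al. (2026), which concerns a single chain. Their example has gradient $x+(1-\cos x)/2$, and Theorem 2 below shows that extrapolation removes its leading bias. Our hard instances use rescaled mixtures of the same cosine perturbation.

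RR extrapolation of SGD with constant steps is analyzed by Dieuleveut et al. (2020), Sheshukova et al. (2025), Keslin and Wu (2026), and Li et al. (2026). With decreasing steps, it has been used to compute invariant measures of diffusions (Lemaire et al., 2015). The online multiplier bootstrap is due to Fang et al. (2018).

Our lower bound uses a quantitative form of the argument behind the convolution theorem of Hájek (1970). Our upper bound factorizes a characteristic function by conditioning, as in Götze and Hipp (1983) and Jirak (2016).

## 2 MAIN RESULTS

**Assumptions.** Put $H(x)=\nabla f(\theta^\star+x)-Gx$.

**A1.** The function $f$ is $C^2$. For all $\theta$, we have $\mu I\preceq\nabla^2f(\theta)\preceq L_1I$ and $\|\nabla^2f(\theta)-G\|\le L_3\|\theta-\theta^\star\|$, where $\mu>0$.

**A2.** We have $F(\theta,\xi)=\nabla f(\theta)+\eta(\xi)+g(\theta,\xi)$, where $\eta$ and $g$ are centered and $g(\theta^\star,\cdot)=0$. Moreover, $\Sigma_\xi\succ0$, $\|\eta(\xi)\|_4\le\sigma_4$, and $\|g(\theta,\xi)-g(\theta',\xi)\|_4\le L_2\|\theta-\theta'\|$.

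**A3($s$).** Let $s\in[2,4]$, $r=\min(s,3)$ and $\Gamma(x)=\mathbb E[g(\theta^\star+x,\xi)\eta(\xi)^\top]$. For $\|x\|\le1$,
$$
\|H(x)-H_2(x)-H_3(x)\|\le L_4\|x\|^s,\qquad \|\Gamma(x)-\Gamma_1(x)\|\le L_4\|x\|^{r-1}.
$$
Here $\Gamma_1,H_2,H_3$ are homogeneous polynomial maps of degrees $1,2,3$, bounded by $L_4$ on the unit ball, and $H_3=0$ if $s\le3$.

**A4.** We have $\alpha_k=c_0(k+k_0)^{-\gamma}$ with $\gamma\in(1/2,1)$, $c_0>0$, $k_0\ge1$ and $4\alpha_0L_1\le1$.

**Discussion of assumptions.** A1 and A2 are the conditions on the problem under which [S] prove (2). A4 is their step-size condition, imposed on both chains. A3(2) follows from A1 and A2 with all three polynomials equal to zero, so $s=2$ is exactly the setting of [S]. Regularized logistic regression with bounded covariates satisfies A3(4).

Let $\mathcal M_s$ be the class of problems with $\theta_0=0$, $\|\theta^\star\|\le1$ and $\Sigma_\xi\succeq I$ that satisfy A1–A3($s$) with
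$$
\mu=1/2,\qquad L_1=3/2,\qquad L_2=L_3=L_4=1,\qquad \sigma_4=2\sqrt d.
$$

### 2.1 Lower bound for extrapolation schemes

**Definition 1.** An *extrapolation scheme* at horizon $n$ runs $K\ge1$ chains (1) from $\theta_0$ on the same data. Chain $j$ uses steps $a_j\rho_k$. The common profile $\rho_1,\dots,\rho_n$ is non-increasing, $k\rho_k$ is non-decreasing, and $\rho_n=1$. The output is
$$
\hat\theta_n=\Psi(\bar\theta^1_n,\dots,\bar\theta^K_n).
$$
The scheme is *stable* if there are $\lambda_j\ge0$ such that, with $\Lambda=\max(1,\sum_j\lambda_j)$,
$$
\|\Psi(x)-\Psi(y)\|\le\sum_j\lambda_j\|x_j-y_j\|,\qquad \Lambda\le n^{1/9},
$$
and every chain satisfies $a_j\rho_1\le1/2$ and $na_j\ge\Lambda\log^2n$.

The last condition ensures that each chain forgets its starting point. The allowed profiles include constant steps and all the schedules of A4, with any offset. The allowed rules include:

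- the single average, with $\Lambda=1$, and the estimator (3), with $\Lambda=3$;
- Romberg tables of any depth with step ratios $1,2,4,\dots$, for which $\Lambda<9$;
- nonlinear rules such as coordinatewise medians of several extrapolants.

**Theorem 1.** *Let $s\in[2,4)$ and $d\ge1$. There are $c>0$ and $n_0$, depending only on $s$, such that every stable extrapolation scheme at a horizon $n\ge n_0$ satisfies*
$$
\sup_{\mathcal M_s}\mathsf d_{\mathsf C}\big(\sqrt n(\hat\theta_n-\theta^\star),\mathcal N(0,\Sigma_\infty)\big)\ge c\,n^{-\frac{s-1}{s+2}}.
$$

*Proof sketch of Theorem 1.* Consider $f(x)=x^2/2$ with standard Gaussian noise and step size close to $a$. An observation made $\tau$ steps before the horizon enters the average with relative weight about $1-e^{-a\tau}$. The iterate $J$ is approximately $\mathcal N(0,a/2)$, so
$$
\mathbb E\big[1-\cos(2\sqrt\tau J)\big]\approx1-e^{-a\tau}. \tag{4}
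$$
The same function of $a$ appears in both places. A cosine perturbation of the gradient therefore moves the averages of all chains as a single change in the recent observations would.

Now take $\tau$ of order $T$. A rule that discounts the last $T$ observations has excess variance of order $T/n$. A rule that does not discount them inherits the bias of the perturbation, which can be of order $\sqrt n\,T^{-s/2}$. The two balance at $T=n^{3/(s+2)}$. Appendix A gives the proof. ∎

### 2.2 Richardson–Romberg extrapolation with diminishing steps

Let $Q_k=\alpha_k\sum_{j=k}^{n-1}\prod_{l=k+1}^j(I-\alpha_lG)$, and define $Q'_k$ in the same way with doubled steps. Set
$$
\hat Q_k=2Q_k-Q_k',\qquad \Sigma_n^{\rm RR}=\frac1n\sum_{k=1}^{n-1}\hat Q_k\Sigma_\xi\hat Q_k^\top.
$$

**Theorem 2.** *Assume A1, A2, A3($s$) and A4. Then $X_n=\sqrt n(\bar\theta_n^{\rm RR}-\theta^\star)$ satisfies, for $n\ge2$,*
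$$
\mathsf d_{\mathsf C}\big(X_n,\mathcal N(0,\Sigma_n^{\rm RR})\big)\le C\Big(n^{\frac{1-s\gamma}2}+\frac{(\log n)^{3d+8}}{\sqrt n}\Big), \tag{5}
$$
$$
\mathsf d_{\mathsf C}\big(X_n,\mathcal N(0,\Sigma_\infty)\big)\le C\Big(n^{\frac{1-s\gamma}2}+n^{\gamma-1}\Big). \tag{6}
$$
*The constant depends only on $d$, the parameters in the assumptions, and upper bounds on $\|\Sigma_\xi^{-1}\|$ and $\|\theta_0-\theta^\star\|$.*

*Proof sketch of Theorem 2.* Recursions for the first three moments show that $\mathbb EH(\theta_k-\theta^\star)$ is linear in $\alpha_k$, up to $O(k^{-1}+\alpha_k^{s/2})$. Extrapolation cancels the linear part. The centered nonlinear remainder has size $n^{-\gamma/2}$, but its first-order effect on the characteristic function is smaller. Appendix B gives the proof. ∎

Taking $\gamma=3/(s+2)$ in (6) and comparing with Theorem 1 gives the exact rate.

**Corollary 1.** *For $s\in[2,4)$ and fixed $d$, as $n\to\infty$,*
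$$
\inf_{\text{stable schemes}}\ \sup_{\mathcal M_s}\ \mathsf d_{\mathsf C}\big(\sqrt n(\hat\theta_n-\theta^\star),\mathcal N(0,\Sigma_\infty)\big)\asymp n^{-\frac{s-1}{s+2}}.
$$
*The estimator (3) attains this order without knowing the horizon.*

**Discussion.** The table compares this rate with the best rate of a single chain under A4.

| Smoothness of $\nabla f$ | Single chain | Best stable scheme | Optimal $\gamma$ for (3) |
|---|---|---|---|
| $s=2$ | $n^{-1/4}$ | $n^{-1/4}$ | $3/4$ |
| $s=3$ | $n^{-1/4}$ | $n^{-2/5}$ | $3/5$ |
| $s\uparrow4$ | $n^{-1/4}$ | approaches $n^{-1/2}$ | $\downarrow1/2$ |

The sample size needed for accuracy $\varepsilon$ falls from the order $\varepsilon^{-4}$ found by Belomestny et al. (2026) to $\varepsilon^{-(s+2)/(s-1)}$. For $s=4$, the bound (5) is $n^{-1/2}$ up to logarithms for every $\gamma\in(1/2,1)$. The corresponding bound in [S, Theorem 2] approaches this rate only as $\gamma\to1$.

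### 2.3 A fixed objective and the multiplier bootstrap

The hard instances of Theorem 1 depend on $n$. For the estimator (3) and $s=2$, one fixed objective suffices, and it also gives a lower bound for the bootstrap.

The bootstrap chain $\theta_k^{\mathsf b}$ replaces $\alpha_k$ in (1) by $\alpha_kw_k$. The multipliers $w_k$ are bounded, i.i.d. and independent of the data, with mean and variance one. Let $\Delta_n^{\mathsf b}$ be the convex distance between the law of $\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)$ given the data and the law of $\sqrt n(\bar\theta_n-\theta^\star)$.

**Theorem 3.** *There is a problem on $\mathbb R^2$ satisfying A1 and A2, with globally Lipschitz Hessian and additive standard Gaussian noise, that has the following property. For every schedule satisfying A4 and every multiplier law as above, there is $c>0$ such that*
$$
\mathbb P\big(\Delta_n^{\mathsf b}\ge c\,n^{1/2-\gamma}\big)\to1
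$$
*and, for all large $n$,*
$$
\inf_{\Sigma\succeq0}\mathsf d_{\mathsf C}\big(\sqrt n(\bar\theta_n^{\rm RR}-\theta^\star),\mathcal N(0,\Sigma)\big)\ge c\,n^{1/2-\gamma}.
$$

**Discussion.** Theorem 1 of [S] bounds $\Delta_n^{\mathsf b}$ by $Cn^{1/2-\gamma}\log n$ with probability at least $1-2/n$. Theorem 3 shows that this exponent cannot be improved under their assumptions.

A lower bound for Gaussian approximation would not be enough for this conclusion, because the bootstrap might reproduce the bias. Informally, write $B(\alpha)$ for the bias at step size $\alpha$. The multipliers double the noise variance, so the bootstrap estimates $B(\alpha)$ by $B(2\alpha)-B(\alpha)$. Its centering error $2B(\alpha)-B(2\alpha)$ is the bias of (3), and it vanishes when $B$ is linear. In the example of Appendix C, $B(2\alpha)\approx-2B(\alpha)$, so this error is four times the original bias.

## 3 CONCLUSION

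Richardson–Romberg extrapolation extends to diminishing step sizes. It improves the worst-case rate in the Polyak–Juditsky theorem for every $s>2$, but not under a Lipschitz Hessian alone. Two chains are already optimal among stable schemes. The lower bound concerns proportional schedules and rules that see only the averages. It does not cover schedules of different shapes or methods that use Hessian information, and we do not know whether the stability conditions can be dropped.

## A Proof of Theorem 1

In this appendix $n$ is large, constants are absolute, and all $o(\cdot)$ terms are uniform over stable schemes.

We use the odd test function $\varphi(x)=\int_0^xe^{-u^2/2}du$. Its range has length less than $3$, and $|\varphi'|,|\varphi''|\le1$. The superlevel sets of $\varphi$ and $\varphi'$ are intervals, so for real random variables
$$
|\mathbb E\varphi(X)-\mathbb E\varphi(X')|\le3\,\mathsf d_{\mathsf C}(X,X'),\qquad |\mathbb E\varphi'(X)-\mathbb E\varphi'(X')|\le\mathsf d_{\mathsf C}(X,X'). \tag{7}
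$$
For $Z\sim\mathcal N(0,1)$ we have $\mathbb E\varphi'(Z+x)=2^{-1/2}e^{-x^2/4}$.

### A.1 The hard instances

We take $d=1$ until the end of the proof. Put
$$
T=n^{3/(s+2)},\qquad \delta=T/n=n^{-(s-1)/(s+2)},\qquad \beta=T^{-s/2}/6.
$$
Then $\sqrt n\beta=\delta/6$, $n^{1/2}<T\le n^{3/4}$, and $n^{-1/2}=o(\delta)$. Define
$$
h(y)=1-\int_1^2\cos(2\sqrt u\,y)\,du.
$$
This function satisfies $0\le h\le2$, $|h'|\le3$, $|h''|\le6$, and
$$
|h(y)-3y^2|\le3\min(y^2,y^4)\le3|y|^s.
$$
For $t\in[-1,1]$ and $\xi\sim\mathcal N(0,1)$, consider the *quadratic* and the *perturbed* oracle
$$
F(\theta,\xi)=\theta-t+\xi,\qquad F(\theta,\xi)=\theta-t+\beta h\big(\sqrt T(\theta-t)\big)+\xi.
$$
By the bounds on $h$, both problems belong to $\mathcal M_s$. Both have $\theta^\star=t$ and $\Sigma_\infty=1$.

Consider a chain with steps $\alpha_k=a\rho_k$. Write $P_{i,k}=\prod_{l=i+1}^k(1-\alpha_l)$ and $Q_i=\alpha_i\sum_{k=i}^{n-1}P_{i,k}$, so that $Q_n=0$. Telescoping gives
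$$
\sum_{i=1}^k\alpha_iP_{i,k}\le1,\qquad\text{and hence}\qquad\sum_{i=1}^nQ_i\le n. \tag{8}
$$
Let $Y=(t-\xi_k)_{k\le n}$. On the quadratic problem, $\bar\theta_n=n^{-1}\langle Q,Y\rangle$. On the perturbed problem,
$$
\bar\theta_n=\frac1n\langle Q,Y\rangle-\beta A,\qquad A=\frac1n\sum_{k=1}^nQ_k\,h\big(\sqrt T(\theta_{k-1}-t)\big). \tag{9}
$$

### A.2 The perturbation acts as a shift of the observations

The next lemma is the precise form of (4).

**Lemma 1.** *There is a probability vector $p\in\mathbb R^n$, depending only on $T$ and $\rho$, with $\|p\|^2\le2/T$ and the following property. Whenever $a\rho_1\le1/2$, $na\ge\log^2n$ and $|t|\le1$,*
$$
\mathbb E|A-\langle Q,p\rangle|\le C\Big(\frac{\log n}{na}+n^{-1/8}\Big).
$$

*Proof.* Write $\epsilon=\log n/(na)+n^{-1/8}$ and $m=\lceil a^{-1}\log n\rceil$. Then $m/n\le C\epsilon$, $m\le n/4$, and $P_{i,k}\le1/n$ when $k-i\ge m$. Also $T^{-1/2}+\sqrt{T/n}\le C\epsilon$.

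*Step 1: the weights.* Substituting $P_{k,j}=(P_{k,j}-P_{k,j+1})/\alpha_{j+1}$ and summing by parts gives
$$
Q_k=1-\rho_kP_{k,n}+\alpha_k\sum_{j=k}^{n-1}P_{k,j}\big(\alpha_{j+1}^{-1}-\alpha_j^{-1}\big).
$$
The conditions on $\rho$ imply $0\le\alpha_{j+1}^{-1}-\alpha_j^{-1}\le1/(ja)$. The last term therefore lies in $[0,Q_k/(ka)]$. For $k\ge m$ we have $ka\ge2$, so
$$
Q_k\le2,\qquad |Q_k-1+\rho_kP_{k,n}|\le\frac2{ka}. \tag{10}
$$
By (8) and (10), $\sum_{k\ge m}|Q_k-1|\le Ca^{-1}\log n$. The second part of (8) then gives $\sum_{k<m}Q_k\le m+Ca^{-1}\log n$. Thus
$$
\frac1n\sum_{k=1}^n|Q_k-1|\le C\epsilon. \tag{11}
$$

*Step 2: reduction to a Gaussian chain.* Let $J_k=-\sum_{i\le k}\alpha_iP_{i,k}\xi_i$. By (8), $|\theta_k-t-J_k|\le P_{0,k}+2\beta$. Together with (11), this gives $|A-A'|\le C\epsilon$, where
$$
A'=\frac1n\sum_{k=2m}^{n-1}h(\sqrt TJ_k).
$$
Moreover,
$$
\Big|\frac{\partial A'}{\partial\xi_i}\Big|\le\frac{3\sqrt T}n\,\alpha_i\sum_{k=\max(i,2m)}^{n-1}P_{i,k}\le\frac{6\sqrt T}n.
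$$
Here we used $Q_i\le2$ for $i\ge m$, and $P_{i,k}\le1/n$ for $i<m$. The Gaussian Poincaré inequality yields $\operatorname{Var}A'\le36T/n$.

*Step 3: the mean of $A'$.* Let $v_k=\operatorname{Var}J_k$ and $d_k=v_k-\alpha_k/2$. From $v_k=(1-\alpha_k)^2v_{k-1}+\alpha_k^2$ we get
$$
d_k=(1-\alpha_k)^2d_{k-1}+\tfrac12(1-\alpha_k)^2(\alpha_{k-1}-\alpha_k)+\tfrac12\alpha_k^3.
$$
The sum of the last two terms lies between $0$ and $\alpha_k((k-1)^{-1}+\alpha_k^2)$. For $k\ge2m$, iterate from $\lceil k/2\rceil$. On this range $\alpha_i\le2\alpha_k$, and $|d_{\lceil k/2\rceil}|\le1$. By (8),
$$
-n^{-2}\le d_k\le3/k+4\alpha_k^2.
$$
Consequently, for $u\in[1,2]$,
$$
|e^{-2uTv_k}-e^{-uT\alpha_k}|\le CTe^{-T\alpha_k}\big(k^{-1}+\alpha_k^2\big)\le C\Big(\frac1{ka}+\frac1T\Big).
$$
Let $\tau=uT\rho_\kappa$, where $u$ is uniform on $[1,2]$ and $\kappa$ is independent and uniform on $\{1,\dots,n\}$. Since $\mathbb Eh(\sqrt TJ_k)=1-\int_1^2e^{-2uTv_k}du$, Steps 2 and 3 give
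$$
\mathbb E\big|A-(1-\mathbb Ee^{-a\tau})\big|\le C\epsilon. \tag{12}
$$

*Step 4: the last weights.* Let $1\le\ell\le n/2$. For $l\ge n-\ell$ we have $1\le\rho_l\le1+2\ell/n$. Using $1-x\ge e^{-x-x^2}$ on $[0,1/2]$,
$$
e^{-a\ell}\big(1-2a\ell^2/n-4a^2\ell\big)\le P_{n-\ell,n}\le e^{-a\ell}.
$$
With (10), this shows that
$$
|Q_{n-\ell}-(1-e^{-a\ell})|\le C\Big(\frac\ell n+\frac1\ell+\frac1{na}\Big). \tag{13}
$$
The variable $\tau$ has density at most $1/T$, and $T\le\tau\le2Tn/\kappa$. Hence
$$
\mathbb P(\tau>n/4)\le8T/n,\qquad \mathbb E\min(\tau/n,1)\le\mathbb E\sqrt{2T/\kappa}\le C\sqrt{T/n}.
$$
Let $p$ be the law of $n-\lceil\tau\rceil$ given $\tau\le n/4$. Then $\|p\|^2\le\max_kp_k\le2/T$. Also $|e^{-a\lceil\tau\rceil}-e^{-a\tau}|\le1/\tau$. Averaging (13) therefore gives
$$
|\langle Q,p\rangle-(1-\mathbb Ee^{-a\tau})|\le C\epsilon.
$$
Together with (12), this proves the lemma. ∎

### A.3 Completion of the proof

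Suppose that a stable scheme has error at most $c\delta$ on all the problems of Section A.1, where $c\le1$. Draw $t$ uniformly from $[-1,1]$, independently of the noise. With $Q^j$ the weight vector of chain $j$, define
$$
\Theta(y)=\Psi\big((n^{-1}\langle Q^j,y\rangle)_{j\le K}\big),\qquad S(v)=\sqrt n\big(\Theta(Y+v)-t\big).
$$
On the quadratic problem, the normalized error of the scheme is $S=S(0)$.

Set $v=-n\beta p$. The vector $p$ is the same for all chains. By (9), Lemma 1 and stability, the normalized error on the perturbed problem differs from $S(v)$ in $L^1$ by at most
$$
C\sqrt n\beta\sum_j\lambda_j\Big(\frac{\log n}{na_j}+n^{-1/8}\Big)\le C\delta\Big(\frac1{\log n}+n^{-1/72}\Big)=o(\delta).
$$
Thus (7) gives
$$
|\mathbb E\varphi(S)|\le3c\delta,\qquad \mathbb E\varphi'(S)\ge2^{-1/2}-c\delta,\qquad |\mathbb E\varphi(S(v))|\le3c\delta+o(\delta). \tag{14}
$$

*Step 1: the rule is close to the sample mean.* For $y\in\mathbb R^n$, write $y=\bar y\mathbf 1+y^\perp$ with $y^\perp$ orthogonal to $\mathbf 1$. The variables $t$, $Y^\perp$ and $Z=\sqrt n(\bar Y-t)\sim\mathcal N(0,1)$ are independent. The residual
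$$
R=S-Z=\sqrt n(\Theta(Y)-\bar Y)
$$
is a function of $(\bar Y,Y^\perp)$. Let $R'$ be the same function of $(t,Y^\perp)$, so that $R'$ is independent of $Z$.

Given $Z$, the laws of $\bar Y=t+Z/\sqrt n$ and $t$ are within $|Z|/(2\sqrt n)$ in total variation. The laws of $(Z,R)$ and $(Z,R')$ are therefore within $n^{-1/2}$. It follows that
$$
\mathbb E\varphi'(S)=2^{-1/2}\,\mathbb Ee^{-R^2/4}+O(n^{-1/2}).
$$
By (14),
$$
\mathbb E\min(R^2,1)\le C(c\delta+n^{-1/2}). \tag{15}
$$

*Step 2: the component $v^\perp$ has little effect.* We have $\|v^\perp\|^2\le2n^2\beta^2/T=\delta/18$. The likelihood ratio of $Y+v^\perp$ with respect to $Y$ is
$$
L=\exp\big(\langle v^\perp,Y^\perp\rangle-\|v^\perp\|^2/2\big).
$$
It is independent of $Z$, has mean one, and satisfies $\|L-1\|_2^2=e^{\|v^\perp\|^2}-1\le\delta$. By Cauchy–Schwarz and (15),
$$
\begin{aligned}
\big|\mathbb E\varphi(S(v^\perp)-\tfrac\delta6)-\mathbb E\varphi(S-\tfrac\delta6)\big|
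&=\big|\mathbb E\big[(L-1)\{\varphi(S-\tfrac\delta6)-\varphi(Z-\tfrac\delta6)\}\big]\big|\\
&\le C\sqrt c\,\delta+o(\delta).
\end{aligned}
$$

*Step 3: the component $\bar v=-\beta$ creates a bias.* We can write
$$
S(v)=\sqrt n\Big\{\Theta\big((t-\beta)\mathbf 1-\xi+v^\perp\big)-(t-\beta)\Big\}-\frac\delta6.
$$
The laws of $t-\beta$ and $t$ are within $\beta=o(\delta)$ in total variation. Hence
$$
\mathbb E\varphi(S(v))=\mathbb E\varphi(S(v^\perp)-\delta/6)+o(\delta).
$$
Step 2, Taylor's formula and the first two bounds in (14) now give
$$
\mathbb E\varphi(S(v))\le-\frac\delta{6\sqrt2}+C\sqrt c\,\delta+o(\delta).
$$
For small $c$ and large $n$, this contradicts the third bound in (14).

For $d>1$, add $d-1$ standard quadratic coordinates with independent Gaussian noise, and let $\Theta$ be the first coordinate of the output. The added noise is independent of $(t,Y)$. The argument is unchanged once this noise is included with $Y^\perp$ among the arguments of $R$. ∎

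## B Proof of Theorem 2

We may take $\theta^\star=0$ and $n$ large. Statements about $\theta_k$ also apply to $\theta'_k$, with doubled steps.

### B.1 Preliminary bounds

Write $\eta_k=\eta(\xi_k)$ and $e_{i,k}=\exp(-\mu\sum_{l=i+1}^k\alpha_l)$. A superscript $(i)$ means that $\xi_i$ is replaced by an independent copy. We use the following results of [S, Corollary 3 and Lemmas 7, 10, 11 and 18], valid under A1, A2 and A4:
$$
\|\theta_k\|_4\le C\sqrt{\alpha_k},\qquad \|\theta_k-\theta_k^{(i)}\|_4\le C\alpha_ie_{i,k}\quad(i\le k), \tag{16}
$$
$$
\|Q_k-G^{-1}\|\le C(k^{\gamma-1}+e_{k,n}),\qquad \Big\|\sum_{k=1}^{n-1}(Q_k-G^{-1})\Big\|\le C, \tag{17}
$$
$$
\|H(x)-H(y)\|\le C(\|x\|+\|y\|)\|x-y\|. \tag{18}
$$
We also use the elementary bounds
$$
\alpha_i\sum_{k\ge i}e_{i,k}\le C,\qquad \sum_{i=1}^k\alpha_ii^{-q}e_{i,k}\le C_qk^{-q}\quad(q\ge0). \tag{19}
$$
The first follows by comparison with an integral, and the second by splitting at $k/2$. In particular, $u_k\le(1-\mu\alpha_k)u_{k-1}+C\alpha_kk^{-q}$ implies $u_k\le Ck^{-q}$.

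Since $H$ and $\Gamma$ grow at most linearly, the bounds in A3($s$) hold for all $x$ with a larger constant. So does $\|H(x)-H_2(x)\|\le C\|x\|^r$.

Let $N_k=H(\theta_{k-1})+g(\theta_{k-1},\xi_k)$. Unrolling (1) gives
$$
\sqrt n\,\bar\theta_n=\frac{Q_0\theta_0}{\alpha_0\sqrt n}-\frac1{\sqrt n}\sum_{k=1}^{n-1}Q_k(\eta_k+N_k). \tag{20}
$$
Accordingly, write $X_n=\mathbb EX_n+W+D$, where
$$
W=\sum_kZ_k,\qquad Z_k=-n^{-1/2}\hat Q_k\eta_k,
$$
and $D$ is the centered version of $-n^{-1/2}\sum_k(2Q_kN_k-Q_k'N_k')$. Let $\mathbb E_I$ denote integration over $(\xi_i)_{i\in I}$. Define the linear chain by $J_0=0$ and $J_k=(I-\alpha_kG)J_{k-1}-\alpha_k\eta_k$.

**Lemma 2.** *Under A1, A2 and A4, for every index set $I$,*
$$
\|D-\mathbb E_ID\|_2^2\le\frac Cn\sum_{i\in I}\alpha_i.
$$
*In particular, $\|D\|_2^2\le Cn^{-\gamma}$. These bounds also hold for the contribution of each chain. Moreover, $\|J_k\|_4\le C\sqrt{\alpha_k}$ and $\|\theta_k-J_k\|_2\le C\alpha_k$.*

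*Proof.* Replace $\xi_i$ by a copy. By (16), (18) and (19), the sum $\sum_kQ_kH(\theta_{k-1})$ changes in $L^2$ by at most
$$
C\sum_{k\ge i}\sqrt{\alpha_k}\,\alpha_ie_{i,k}\le C\sqrt{\alpha_i}.
$$
The changes in the terms $Q_kg(\theta_{k-1},\xi_k)$ are martingale differences. Their sum has second moment at most $C\alpha_i+C\sum_{k\ge i}\alpha_i^2e_{i,k}^2\le C\alpha_i$. The Efron–Stein inequality, applied conditionally on $(\xi_i)_{i\notin I}$, gives the first claim.

The bound on $J_k$ is (16) for a quadratic objective. Subtracting the two recursions, and again using orthogonality for the $g$ terms,
$$
\|\theta_k-J_k\|_2\le Ce_{0,k}+C\sum_{i\le k}\alpha_i^2e_{i,k}+C\Big(\sum_{i\le k}\alpha_i^3e_{i,k}^2\Big)^{1/2}\le C\alpha_k.\qquad∎
$$

### B.2 The bias

**Lemma 3.** *We have $\|\mathbb EX_n\|\le C\big(n^{(1-s\gamma)/2}+n^{-1/2}\log n\big)$.*

*Proof.* Write $x=\theta_{k-1}$, $a=\alpha_k$, $\Pi=I-aG$ and $y=\Pi x-aH(x)$. Then $\|y\|\le\|x\|$ and $\theta_k=y-a\zeta$. Given $x$, the noise $\zeta$ is centered with covariance
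$$
\Sigma(x)=\Sigma_\xi+\Gamma(x)+\Gamma(x)^\top+O(\|x\|^2).
$$
Each tensor power of $\Pi$ contracts the Euclidean norm by a factor of at most $1-\mu a$.

*First moment.* We have $\mathbb E\theta_k=\Pi\,\mathbb Ex+O(a^2)$, so $\mathbb E\theta_k=O(\alpha_k)$.

*Third moment.* By (16) and (18), $\mathbb Ey^{\otimes3}=\Pi^{\otimes3}\mathbb Ex^{\otimes3}+O(a^3)$. Also
$$
\mathbb E[y\otimes\Sigma(x)]=\mathbb Ey\otimes\Sigma_\xi+O(a)=O(a).
$$
Expanding $(y-a\zeta)^{\otimes3}$ gives $\mathbb E\theta_k^{\otimes3}=\Pi^{\otimes3}\mathbb Ex^{\otimes3}+O(a^3)$. Hence $\mathbb E\theta_k^{\otimes3}=O(\alpha_k^2)$.

*Second moment.* These two estimates and A3($s$) give
$$
\mathbb E[H(x)x^\top]=O(a^{(r+1)/2}),\qquad \mathbb E\Sigma(x)=\Sigma_\xi+O(a^{(r-1)/2}).
$$
Thus $M_k=\mathbb E\theta_k\theta_k^\top$ satisfies
$$
M_k=\Pi M_{k-1}\Pi+a^2\Sigma_\xi+O(a^{(r+3)/2}).
$$
Let $V$ solve $GV+VG=\Sigma_\xi$. The sequence $\alpha_kV$ satisfies the same recursion with error $O(a/k+a^3)$. Since $r+1\ge s$,
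$$
M_k=\alpha_kV+O(k^{-1}+\alpha_k^{s/2}). \tag{21}
$$

Let $b$ be the mean of $H_2$ under $\mathcal N(0,V)$. By A3($s$), (21) and the third-moment bound,
$$
\mathbb EN_k=\alpha_kb+O(k^{-1}+\alpha_k^{s/2}),\qquad \mathbb EN_k'=2\alpha_kb+O(k^{-1}+\alpha_k^{s/2}).
$$
By (17) and (19), $\sum_k\alpha_k\|Q_k-Q_k'\|\le C\log n$. Substituting in (20), we obtain
$$
\|\mathbb EX_n\|\le Cn^{-1/2}\Big(\log n+\sum_{k<n}\alpha_k^{s/2}\Big),
$$
which implies the claim. ∎

### B.3 The characteristic function

Put $m=\lceil n^\gamma\log^2n\rceil$ and $\varrho_n=n^{-1/2}+n^{-\gamma(r-1)/2}$. Call a quantity *negligible* if it is $O(n^{-q})$ for every $q$.

For $i<k-m$ we have $e_{i,k-1}\le e^{-c\log^2n}$. By (16) and Efron–Stein, replacing $N_k$ or $H(\theta_{k-1})$ by its conditional expectation given $(\xi_i)_{k-m\le i\le k}$ causes a negligible error in $L^2$.

**Lemma 4.** *For all $\omega\in\mathbb R^d$,*
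$$
\big|\mathbb Ee^{\mathrm i\langle\omega,W+D\rangle}-e^{-\omega^\top\Sigma_n^{\rm RR}\omega/2}\big|\le C(1+\|\omega\|^3)\varrho_n\log^2n.
$$

*Proof.* Lindeberg's replacement argument gives an error of at most $C\|\omega\|^3n^{-1/2}$ for $W$ alone. By Lemma 2,
$$
\big|\mathbb Ee^{\mathrm i\langle\omega,W+D\rangle}-\mathbb Ee^{\mathrm i\langle\omega,W\rangle}\big|\le\|\omega\|\,\big\|\mathbb E[e^{\mathrm i\langle\omega,W\rangle}D]\big\|+C\|\omega\|^2n^{-\gamma}.
$$
It therefore suffices to prove, for each chain, that
$$
\frac1{\sqrt n}\sum_k\big\|\operatorname{Cov}(e^{\mathrm i\langle\omega,W\rangle},N_k)\big\|\le C(1+\|\omega\|^2)\varrho_n\log^2n. \tag{22}
$$

*The $H$ terms.* Let $W_k=\sum_{k-m\le i\le k}Z_i$, so that $\|W_k\|_4\le C\sqrt{m/n}$. The variable $W-W_k$ is independent of this window. Its exponential factors out of the covariance, up to a negligible error. Expanding the remaining exponential gives, up to that error,
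$$
\big\|\operatorname{Cov}(e^{\mathrm i\langle\omega,W\rangle},H(\theta_{k-1}))\big\|\le\big\|\mathbb E[\langle\omega,W_k\rangle H(\theta_{k-1})]\big\|+C\|\omega\|^2\frac mn\alpha_k.
$$
By Lemma 2 and Hölder's inequality, $\|H(\theta_{k-1})-H_2(J_{k-1})\|_{4/3}\le C\alpha_k^{r/2}$. In $\mathbb E[\langle\omega,W_k\rangle H_2(J_{k-1})]$, only terms with three equal time indices survive. They contribute at most
$$
C\|\omega\|n^{-1/2}\sum_{i<k}\alpha_i^2e_{i,k-1}^2\le C\|\omega\|n^{-1/2}\alpha_k.
$$
The covariance is thus at most
$$
C(1+\|\omega\|^2)\Big(\frac{\alpha_k}{\sqrt n}+\sqrt{\frac mn}\,\alpha_k^{r/2}+\frac mn\alpha_k\Big).
$$
Apply $n^{-1/2}\sum_k$ to the three terms in parentheses. They give, respectively,
$$
O(n^{-\gamma}),\qquad O\big((n^{-\gamma(r-1)/2}+n^{\gamma/2-1})\log^2n\big),\qquad O(n^{-1/2}\log^2n).
$$
Each is $O(\varrho_n\log^2n)$.

*The $g$ terms.* Let $E_k=\exp(\mathrm i\sum_{i<k}\langle\omega,Z_i\rangle)$. Integrate out the variables after time $k$, expand $e^{\mathrm i\langle\omega,Z_k\rangle}$, and use that $g$ is conditionally centered. This gives
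$$
\big\|\mathbb E[e^{\mathrm i\langle\omega,W\rangle}g(\theta_{k-1},\xi_k)]\big\|\le\frac{C\|\omega\|}{\sqrt n}\big\|\mathbb E[E_k\Gamma(\theta_{k-1})]\big\|+\frac{C\|\omega\|^2}n.
$$
By A3($s$) and Lemma 2, replacing $\Gamma(\theta_{k-1})$ by $\Gamma_1(J_{k-1})$ costs $C\alpha_k^{(r-1)/2}$ in $L^1$. By independence and (19),
$$
\|\mathbb E[E_kJ_{k-1}]\|\le\sum_{i<k}\alpha_ie_{i,k-1}\big\|\mathbb E[(e^{\mathrm i\langle\omega,Z_i\rangle}-1)\eta_i]\big\|\le C\|\omega\|n^{-1/2}.
$$
Each $g$ term is therefore at most $C(1+\|\omega\|^2)(n^{-1}+n^{-1/2}\alpha_k^{(r-1)/2})$. Summing proves (22). ∎

**Lemma 5.** *There is $c_1\in(0,1]$ such that $|\mathbb Ee^{\mathrm i\langle\omega,W+D\rangle}|$ is negligible, uniformly over $\log^2n\le\|\omega\|\le c_1\sqrt n$.*

*Proof.* Let $\tilde D$ be $D$ with every $N_k$ and $N'_k$ replaced by its conditional expectation as above. It suffices to treat $W+\tilde D$, whose $k$-th summand depends only on $\xi_{k-m},\dots,\xi_k$.

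Let $\ell=\lceil n/\|\omega\|^2\rceil$ and $M=\lceil\log^2n\rceil$. Since $M(\ell+2m+1)=o(n)$, we can choose integer intervals $I_1,\dots,I_M\subset[n/2,3n/4]$ of length $\ell$, separated by more than $2m$. Let $U_j$ be the sum of the summands whose window meets $I_j$. The $U_j$ depend on disjoint sets of observations. Integrating first over the observations in these intervals gives
$$
\big|\mathbb Ee^{\mathrm i\langle\omega,W+\tilde D\rangle}\big|\le\prod_{j=1}^M\mathbb E\big|\mathbb E_{I_j}e^{\mathrm i\langle\omega,U_j\rangle}\big|.
$$
Now
$$
U_j-\mathbb E_{I_j}U_j=\sum_{k\in I_j}Z_k+\tilde D-\mathbb E_{I_j}\tilde D.
$$
By Lemma 2, the $j$-th factor is at most
$$
\prod_{k\in I_j}\big|\mathbb Ee^{\mathrm i\langle\omega,Z_k\rangle}\big|+C\|\omega\|\sqrt{\ell\alpha_n/n}.
$$
By (17), $\hat Q_k\to G^{-1}$ uniformly on $[n/2,3n/4]$. If $c_1$ is small, a third-order expansion gives $|\mathbb Ee^{\mathrm i\langle\omega,Z_k\rangle}|\le1-c\|\omega\|^2/n$.

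Since $1\le\ell\|\omega\|^2/n\le2$, each factor is at most $e^{-c}+C\sqrt{\alpha_n}$, which is bounded away from one. There are at least $\log^2n$ factors, so the product is negligible. ∎

### B.4 Completion of the proof

Let $Y\sim\mathcal N(0,\Sigma_n^{\rm RR})$. Expanding $\hat Q_k$ around $G^{-1}$ and using both parts of (17),
$$
\|\Sigma_n^{\rm RR}-\Sigma_\infty\|\le\frac Cn\Big(1+\sum_{k<n}(k^{2\gamma-2}+e_{k,n}^2)\Big)\le Cn^{\gamma-1}. \tag{23}
$$
In particular, $Y$ is uniformly non-degenerate.

Choose an independent vector $\Xi$ with finite variance and $\mathbb P(\|\Xi\|<1)\ge3/4$, whose characteristic function vanishes outside a ball of radius $R_0$. Put $\varepsilon=R_0/(c_1\sqrt n)$. The smoothing inequality for convex sets (Bhattacharya and Ranga Rao, 1976, Sections 3 and 11) gives
$$
\mathsf d_{\mathsf C}(W+D,Y)\le C\,\mathsf d_{\rm TV}(W+D+\varepsilon\Xi,\,Y+\varepsilon\Xi)+C\varepsilon,
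$$
where $\mathsf d_{\rm TV}$ is the total variation distance.

By Fourier inversion and Lemmas 4 and 5, the two smoothed densities differ everywhere by at most $C\varrho_n(\log n)^{2d+8}$. Both laws give mass $O(n^{-1/2})$ to the complement of the ball of radius $\log n$. For the first law, this follows from the scalar Berry–Esseen theorem for the coordinates of $W$ and Chebyshev's inequality for $D$ and $\varepsilon\Xi$. Therefore
$$
\mathsf d_{\mathsf C}(W+D,Y)\le C\varrho_n(\log n)^{3d+8}.
$$
If $s\ge3$, then $\varrho_n\le2n^{-1/2}$. If $s<3$, then
$$
n^{-\gamma(r-1)/2}=n^{(1-s\gamma)/2}\,n^{-(1-\gamma)/2},
$$
and the last factor absorbs the logarithms.

Translating $Y$ by $\mathbb EX_n$ changes its law by at most $C\|\mathbb EX_n\|$ in total variation, so Lemma 3 gives (5). By Gaussian comparison [S, Lemma 20], $\mathsf d_{\rm TV}(Y,\mathcal N(0,\Sigma_\infty))\le C\|\Sigma_n^{\rm RR}-\Sigma_\infty\|$. Since $\gamma>1/2$, (5) and (23) imply (6). ∎

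## C Proof of Theorem 3

Let $z=1+\mathrm i\pi/\log2$, so that $2^z=-2$. Define the complex-valued function
$$
\chi(x)=\kappa\,\frac{(x^2)^z}{1+x^2},\qquad\chi(0)=0.
$$
It is $C^1$, with $\chi'(0)=0$, and $\chi'$ is bounded and Lipschitz. Fix $\kappa>0$ so that $|\chi'|\le1/2$. Take
$$
\nabla f(x_1,x_2)=\big(x_1+\operatorname{Re}\chi(x_1),\ x_2+\operatorname{Im}\chi(x_2)\big),
$$
with $F=\nabla f+\xi$, $\xi\sim\mathcal N(0,I_2)$ and $\theta_0=0$. Then $\theta^\star=0$ and $G=I$. Our A1 and A2 hold, as do A1–A3 of [S].

Identify $\mathbb R^2$ with $\mathbb C$, and put $\delta_n=n^{1/2-\gamma}$. For $Z\sim\mathcal N(0,1)$, the number $m_z=\mathbb E(Z^2)^z$ is nonzero, because it is $2^z\pi^{-1/2}$ times the Euler gamma function at $z+1/2$. Set
$$
B_n=\frac{\kappa m_z}{\sqrt n}\sum_{k=1}^{n-1}(\alpha_k/2)^z.
$$
Since $\sum_{k<n}(k+k_0)^{-\gamma z}\sim n^{1-\gamma z}/(1-\gamma z)$, we have $|B_n|\asymp\delta_n$.

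*Step 1: expansion of one chain.* Consider SGD on $f$ with steps $q\alpha_k$, $q\in\{1,2\}$, and any oracle satisfying A2 with $\Sigma_\xi=\sigma^2I$.

By (21) for a quadratic objective, $\operatorname{Cov}J_k\sim(q\sigma^2\alpha_k/2)I$. The coefficients of the $\eta_i$ in $J_k$ are $O(\alpha_k)$. By Lindeberg's theorem and Lemma 2, each coordinate of $\theta_k/\sqrt{q\sigma^2\alpha_k/2}$ therefore converges in law to $Z$. These variables are bounded in $L^4$ by (16), so uniform integrability gives
$$
\mathbb EH(\theta_k)=\kappa m_z(q\sigma^2\alpha_k/2)^z+o(\alpha_k).
$$
Insert this in (20). By (17), replacing $Q_k$ by $I$ in the mean costs $O(n^{-1/2}\log n)$. By Lemma 2, the centered nonlinear part is $O(n^{-\gamma/2})$ in $L^2$. Both are $o(\delta_n)$, so
$$
\sqrt n\,\bar\theta_n=-\frac1{\sqrt n}\sum_kQ_k\eta_k-(q\sigma^2)^zB_n+o_{L^1}(\delta_n). \tag{24}
$$

*Step 2: the three statistics.* Under the joint law of the data and the multipliers, the bootstrap chain is SGD with oracle $wF$. This oracle satisfies A2 with $\eta=w\xi$, $g=(w-1)\nabla f$ and $\sigma^2=2$. Apply (24) to the three chains. Up to $o_{L^1}(\delta_n)$,
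$$
\sqrt n\,\bar\theta_n=W^0-B_n,\qquad \sqrt n\,\bar\theta_n^{\rm RR}=W-4B_n,\qquad \sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)=W^{\mathsf b}+3B_n.
$$
Here $W^0$ and $W$ are centered Gaussian vectors with covariances tending to $I$, and
$$
W^{\mathsf b}=-n^{-1/2}\sum_kQ_k(w_k-1)\xi_k.
$$

*Step 3: testing.* Let $u_n=B_n/|B_n|$ and $\varphi_n(x)=\varphi(\langle u_n,x\rangle)$, with $\varphi$ from Appendix A. Taylor's formula gives
$$
\mathbb E\varphi_n(\sqrt n\,\bar\theta_n)=-\frac{|B_n|}{\sqrt2}+o(\delta_n),\qquad \mathbb E\varphi_n(\sqrt n\,\bar\theta_n^{\rm RR})=-\frac{4|B_n|}{\sqrt2}+o(\delta_n).
$$
The function $\varphi_n$ has mean zero under every centered Gaussian law, so (7) proves the claim for RR.

Given the data, $\langle u_n,W^{\mathsf b}\rangle$ is a sum of independent centered terms. Its variance tends to one in probability, and its Lyapunov ratio is $O_{\mathbb P}(n^{-1/2})$. Apply the Berry–Esseen theorem and (7) to this sum, and Markov's inequality to the remainder. We obtain
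$$
\mathbb E\big[\varphi_n(\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n))\,\big|\,\xi_1,\dots,\xi_{n-1}\big]=\frac{3|B_n|}{\sqrt2}+o_{\mathbb P}(\delta_n).
$$
By (7), $3\Delta_n^{\mathsf b}\ge4|B_n|/\sqrt2-o_{\mathbb P}(\delta_n)$, which proves the claim for the bootstrap. ∎
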